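\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\threefield}[3]{$#1\mid#2\mid#3$}
\newcommand{\Rr}{\threefield{Rm}{r_j}{C_{\max}}}
\newcommand{\op}[1]{\mathsf{#1}}

\title{Hardness of Makespan Minimization with Short Jobs\\
and Release Dates on Few Unrelated Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed number $m$ of unrelated machines, makespan minimization takes linear time if the processing times and the number of distinct release dates are bounded. We show that bounding the processing times alone is not enough. With arbitrary release dates, the problem is XNLP-hard, and hence W[1]-hard, parameterized by $m$, even if every processing time is $1$, $2$ or $3$. We also give evidence that the classical $O(n^m)$ time dynamic program for $n$ jobs of bounded length has the right exponent up to an additive constant. For any $m\ge 10$ and $0<\varepsilon\le 1$, an $O(n^{m-8-\varepsilon})$ time algorithm for processing times at most $2m^2/\varepsilon$ would solve Subset Sum with target $t$ in $t^{1-\delta}$ time, and satisfiability of Boolean formulas on $N$ variables in $2^{(1-\delta)N}$ time, for some $\delta>0$ and up to polynomial factors. With job multiplicities given in binary, the problem is NP-complete for seven machines and processing times at most $3$.
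\end{abstract}

\section{Introduction}
\label{sec:intro}

Integer linear programs (ILPs) with few constraints and small coefficients can now be solved very quickly~\cite{EW20,JR23,CMZ26}. For scheduling, this suggests a general goal: when the number of machines is fixed, confine the expensive part of the computation to a function of the maximum processing time $p_{\max}$, and spend only near-linear time in the number $n$ of jobs.

Hermelin and Shabtay~\cite{HS26} pursue this goal for makespan minimization. They state a running time of $\widetilde O(p_{\max}^{2m+2}+n)$ for $m$ related machines, and of $\widetilde O(p_{\max}^{2r_\#(m+1)}+r_\#n)$ when there are $r_\#$ distinct release dates. They also treat two special cases of unrelated machines without release dates.\footnote{We do not use these bounds. Lemma~1 of~\cite{HS26} fails as stated for two unit-speed machines, processing times $1,5,5,5$ and $C=6$. Using the first and the last job once on each machine satisfies their ILP with positive objective value, while the optimal makespan is $10$.} The natural endpoint of this line of work would be one algorithm for unrelated machines and arbitrary release dates. We show that, unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm for this problem removes $m$ from the exponent of $n$, however it depends on $p_{\max}$.

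\paragraph{The ILP for makespan minimization with release dates.}
In \Rr{} we are given $n$ jobs and $m$ machines. Job $j$ has an integer release date $r_j\ge 0$ and takes time $p_{i,j}\in[p_{\max}]$ on machine $i$, where $[p]=\{1,\ldots,p\}$. In particular, every job can run on every machine. We seek a non-preemptive schedule that starts no job before its release date and completes the last job as early as possible. The decision version asks whether makespan at most $C$ is possible.

Reversing time turns the release date $r_j$ into the \emph{deadline} $d_j=C-r_j$. Each machine may then process its jobs in order of deadlines. So makespan at most $C$ is possible if and only if the following program has a solution with all $x_{i,j}\in\{0,1\}$:
\begin{alignat}{2}
\sum_{j:\,d_j\le d}p_{i,j}x_{i,j}&\;\le\; d&\qquad&\forall\, i\in[m],\ d\in\{d_1,\ldots,d_n\}\tag{$\text{ILP}_0$}\\
\sum_{i\in[m]}x_{i,j}&\;=\;1&&\forall\, j\in[n].\notag
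\end{alignat}
Merging identical jobs leaves at most $m r_\# p_{\max}^m$ integer variables. Lenstra's algorithm~\cite{Len83} therefore gives linear time for fixed $m$, $p_{\max}$ and $r_\#$. For unbounded $r_\#$ one uses the classical dynamic program~\cite{HS76,LLRS93}. It scans the jobs in order of deadlines and stores, for each load vector of the first $m-1$ machines, the least possible load of the last machine. This takes $O(n^m)$ time for fixed $m$ and $p_{\max}$.

\paragraph{Our contribution.}
The class XNLP consists of the parameterized problems that can be solved nondeterministically in $f(k)|I|^{O(1)}$ time and $f(k)\log|I|$ space, where $I$ is the input and $k$ the parameter. An XNLP-hard problem is hard for every level of the W-hierarchy~\cite{BGNS21}.

\begin{theorem}
\label{thm:xnlp}
The decision version of \Rr{} with all $p_{i,j}\in\{1,2,3\}$ and all numbers in unary is XNLP-complete parameterized by $m$. Moreover, it has no $f(m)\,n^{o(m)}$ time algorithm unless cliques of size $\kappa$ in $\nu$-vertex graphs can be detected in $f'(\kappa)\,\nu^{o(\kappa)}$ time.
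\end{theorem}

This rules out running time $f(m,p_{\max})\,n^{O(1)}$ for all computable $f$, unless $\mathrm{FPT}=\mathrm{W}[1]$. Under the slice-wise polynomial space conjecture~\cite{PW18,BGNS21}, it also rules out $n^{f(m)}$ time with $f(m)\,n^{O(1)}$ space.

Our second result concerns the exponent of $n$ for each fixed $m$. A \emph{path decomposition} of a CNF formula is a sequence of sets of variables, called bags, such that each variable occurs in a nonempty consecutive range of bags, and the variables of each clause lie in a common bag.

\begin{theorem}
\label{thm:exponent}
Fix $m\ge 10$ and $0<\varepsilon\le 1$, and let $\delta=\varepsilon/(2m)$. Suppose that \Rr{} with $p_{\max}\le 2m^2/\varepsilon$ can be solved in $O(n^{m-8-\varepsilon})$ time. Then, up to factors polynomial in the input length, one can decide
\begin{enumerate}[label=(\alph*),nosep]
\item satisfiability of a CNF formula, given a path decomposition with bags of size at most $N$, in $2^{(1-\delta)N}$ time;
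\item Subset Sum with target $t$ in $t^{1-\delta}$ time; and
\item satisfiability of an arbitrary Boolean formula on $N$ variables in $2^{(1-\delta)N}$ time.
\end{enumerate}
\end{theorem}

Thus, if any one of (a)--(c) is impossible for every $\delta>0$, the best exponent of $n$ in a running time of the form $f(p_{\max})\,n^{O(1)}$ lies between $m-8$ and $m$. Without release dates this exponent is $1$. Item~(a) would refute the Primal Pathwidth SETH of Lampis~\cite{Lam25}.

In the \emph{high-multiplicity} encoding, jobs with the same processing times and release date are listed once, together with their number in binary. Here the problem is hard even when both $m$ and $p_{\max}$ are constants.

\begin{theorem}
\label{thm:hm}
In the high-multiplicity encoding, the decision version of \threefield{R7}{r_j}{C_{\max}} with all $p_{i,j}\in\{1,2,3\}$ is NP-complete.
\end{theorem}

The hardness results carry over to maximum lateness, number of tardy jobs, total tardiness and maximum flow time (Section~\ref{sec:variants}). Table~\ref{tab:results} gives an overview.

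\begin{table}[t]
\centering
\begin{tabular}{c|c|c}
Restriction & Known upper bound & New lower bound\\
\hline\hline
$p_{\max}$ and $r_\#$ fixed & $O(n)$ & --\\
\hline
$p_{\max}=3$ & $O(n^m)$ & XNLP-hard in $m$\\
\hline
$p_{\max}\le 2m^2/\varepsilon$, $m\ge 10$ & $O(n^m)$ & no $O(n^{m-8-\varepsilon})$, unless (a)--(c)\\
\hline
$p_{\max}=3$, $m=7$, high multiplicity & in NP & NP-hard
\end{tabular}
\caption{The complexity of \Rr{}. Hidden constants depend on $m$ and on the fixed quantities.}
\label{tab:results}
\end{table}

All three theorems come from one reduction, which stores numbers in the slack of the machines. Deadlines only keep this slack nonnegative. To force it to be zero at chosen moments, we give the time of each machine a price that falls at those moments. Since jobs are short, all prices must fall together, and so every stored number must be doubled again and again. This would soon require exponentially many jobs. However, doubling loses no information modulo $3^L$. We let the schedule remove any amount from a stored number, and then certify that this amount was a multiple of $3^L$ by multiplying it $L$ times by $4/3$.

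\paragraph{Previous work.}
Without release dates, makespan minimization on unrelated machines is fixed-parameter tractable in $m+p_{\max}$~\cite{MW15,KK18}. The known lower bounds for few machines use long jobs. Jansen \emph{et al.}~\cite{JKMS13} proved W[1]-hardness in $m$ for identical machines and unary processing times. Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW26} showed that SETH excludes $2^{o(n)}P^{m-1-\varepsilon}$ time for \threefield{Pm}{r_j}{C_{\max}}, where $P$ is the total processing time. Refutations of ETH, and hence of SETH, have since been announced (see~\cite{ALPPW26,CHLMZ26}). We assume neither hypothesis, and to our knowledge (a)--(c) all remain open. If jobs have both release dates and deadlines, constant processing times already give NP-hardness on one machine~\cite{EdW14}, but then the dynamic program above does not apply either.

Two results on ILPs are close to ours. Klein, Polak and Rohwedder~\cite{KPR23} showed that ILPs with a triangular block structure, as produced by deadlines, are NP-hard for blocks of constant size. Theorem~\ref{thm:hm} gives such hardness for the standard ILP of an actual scheduling problem. Bodlaender, Cornelissen and van der Wegen~\cite{BCW22} showed that all-or-nothing flow is XNLP-hard parameterized by pathwidth, using large unary capacities.

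Our price argument is an instance of complementary slackness. Repeated multiplication by fractions, with exactness enforced only by a final check, is a known device in lower bounds for vector addition systems~\cite{CLLLM21}. There one transition may change many counters, whereas a job changes the load of just one machine.

\section{Priced programs}
\label{sec:priced}

We begin with a class of ILPs that can be expressed with short jobs. Fix an odd integer $b\ge 3$, which will bound the processing times. A \emph{priced program} acts on $m\ge2$ cells. Cell $i$ has an integer \emph{content} $y_i$, which starts at $0$ and may become negative, and a positive rational \emph{price} $\lambda_i$, which starts at $1$. The program is a sequence of instructions of two kinds:
\begin{itemize}
\item $\op{Link}(i,i';a,a';[\ell,h])$, for cells $i\ne i'$, coefficients $a,a'\in[b]$ and integers $\ell\le h$. Choose an integer \emph{flow} $z\in[\ell,h]$, subtract $az$ from $y_i$, and add $a'z$ to $y_{i'}$.
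\item $\op{Reset}(i,\mu)$. Require that $y_i=0$, and set $\lambda_i=\mu$.
\end{itemize}
A choice of flows is an \emph{accepting run} if it meets the requirement of every reset and leaves all contents zero at the end. Prices do not depend on the flows. The program is \emph{valid} if:
\begin{enumerate}[label=(P\arabic*),nosep]
\item every reset strictly lowers the price of its cell;
\item at all times, $\lambda_i<b\lambda_l$ for all cells $i,l$;
\item at every link, $a\lambda_i=a'\lambda_{i'}$, and $a\lambda_i<b\lambda_l$ for all $l\notin\{i,i'\}$.
\end{enumerate}

\begin{lemma}
\label{lem:priced}
Consider a valid priced program on $m$ cells with $T\ge1$ instructions, in which all interval endpoints have absolute value at most $H\ge 1$. One can construct an instance of \Rr{} with $p_{\max}\le b$ and $n=O(mbTH)$ jobs, and a target $C$ with $\max_j r_j\le C\le n$, such that makespan at most $C$ is possible if and only if the program has an accepting run. The jobs form $O(m(m+T))$ batches of identical jobs, and the construction does not read the prices.
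\end{lemma}

\begin{proof}
The resets of a cell divide the program into \emph{epochs} of that cell. The cell has a constant price $\lambda(v)$ during an epoch $v$. A link from $i$ to $i'$ \emph{leaves} the current epoch of $i$ and \emph{enters} that of $i'$. A run is accepting exactly when
\begin{equation}
\label{eq:balance}
\sum_{\text{links entering }v}a'z\;=\sum_{\text{links leaving }v}az\qquad\text{for every epoch }v.
\end{equation}
Define the \emph{budget} of $v$ by
\[
B(v)=\sum_{\text{links entering }v}a'h\;-\sum_{\text{links leaving }v}a\ell .
\]
If some budget is negative, then \eqref{eq:balance} cannot hold, and we output a single unit job with release date $0$ and target $C=0$. So assume that all budgets are nonnegative.

We use one machine per cell, and scan the program with a clock $D$ that starts at $0$. The scan has two kinds of steps.
\begin{itemize}
\item \emph{Opening an epoch $v$ of cell $i$.} Increase $D$ by $B(v)$. For each machine $l\ne i$, create $B(v)$ \emph{fillers} for $l$. These have deadline $D$, and take time $1$ on $l$ and time $b$ elsewhere. The $m$ initial epochs are opened one by one at the start, and every other epoch is opened at its reset.
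\item \emph{A link.} Create $h-\ell$ jobs with deadline $D$ that take time $a$ on $i$, time $a'$ on $i'$, and time $b$ elsewhere.
\end{itemize}
Let $C$ be the final value of $D$, and put $r_j=C-d_j$. The size bounds follow from $C=\sum_vB(v)\le 2bTH$ and the fact that there are $(m-1)C$ fillers.

Given an assignment of jobs to machines, define the \emph{slack} $s_i$ at any point of the scan as $D$ minus the load that the jobs created so far put on machine $i$. Jobs are created in order of deadlines. Hence the assignment satisfies $\text{ILP}_0$ if and only if all slacks are nonnegative after every step.

Call an assignment \emph{proper} if each filler is on its own machine and each link job is on one of the two machines of its link. A proper assignment that puts $z-\ell$ jobs of a link on $i$, and the other $h-z$ on $i'$, corresponds to the flow $z$. Under a proper assignment, opening an epoch $v$ raises the slack of its machine by $B(v)$ and leaves the other slacks unchanged. During $v$ this slack can only fall, and in total it falls by
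\begin{equation}
\label{eq:fall}
\sum_{\text{links entering }v}a'(h-z)+\sum_{\text{links leaving }v}a(z-\ell).
\end{equation}
This equals $B(v)$ if and only if \eqref{eq:balance} holds for $v$. So an accepting run gives an assignment in which the slack falls from $B(v)$ to $0$ during each epoch $v$. This assignment is feasible.

Conversely, take any feasible assignment, and follow the quantity $\Phi=\sum_i\lambda_is_i$, which starts at $0$.
\begin{itemize}
\item Lowering the price of cell $i$ does not increase $\Phi$. By (P1), it strictly decreases $\Phi$ unless $s_i=0$.
\item When an epoch $v$ is opened, the clock adds $B(v)\sum_l\lambda_l$ to $\Phi$. By (P2), a filler for $l$ subtracts at least $\lambda_l$, with equality only on machine $l$. So $\Phi$ increases by at most $\lambda(v)B(v)$.
\item By (P3), each job of a link subtracts at least $a\lambda_i$, with equality only on machines $i$ and $i'$.
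\end{itemize}
Therefore, at the end of the scan,
\[
0\;\le\;\Phi\;\le\;\sum_v\lambda(v)B(v)-\sum_{\text{links}}(h-\ell)\,a\lambda_i\;=\;0,
\]
where $\lambda_i$ is taken at the time of the link. The last equality holds because each link contributes $a'\lambda_{i'}h-a\lambda_i\ell=(h-\ell)a\lambda_i$ to the first sum. Thus every estimate above is tight. The assignment is proper, and each epoch ends with zero slack on its machine. It follows that \eqref{eq:fall} equals $B(v)$ for all $v$, so the corresponding run is accepting.
\end{proof}

\section{Modular counters}
\label{sec:counters}

In this section we show that priced programs can compute with large numbers for a long time. A \emph{counter program} acts on a vector $x\in\mathbb Z_M^k$ of $k$ counters modulo $M$, initially zero. It is a sequence of instructions of three kinds. $\op{Add}(v)$ adds a given vector $v$ to $x$. $\op{May}(v)$ either adds $v$ or does nothing. $\op{Test}(i)$ requires $x_i=0$. A run is accepting if it passes all tests.

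\begin{lemma}
\label{lem:counters}
Let $M=b^L$ with $L\ge1$, let $g\in[k]$, and let $c=\lceil k/g\rceil$. A counter program with $T$ instructions and $k$ counters modulo $M$ can be converted, in time polynomial in $T$, $k$ and $\log M$, into a valid priced program on $k+2g+4$ cells. The priced program has an accepting run if and only if the counter program does, and its interval endpoints have absolute value at most
\[
(k+1)(M+2)\bigl(4^gM^{1/b}\bigr)^{c+1}.
\]
\end{lemma}

We first describe the construction, and then prove the lemma. Let $\rho=(b+1)/b$, and let $R$ be the least integer with $2^R>2^{2g-1}\rho^L$. Put
\[
H=(k+1)(M+2)\,2^{(c+1)R}.
\]
We have $2^R\le 4^g\rho^L$ and $\rho^L\le e^{L/b}\le M^{1/b}$, so $H$ is within the claimed bound. A link has the interval $[-H,H]$ unless we specify another one. A \emph{plain} link has $a=a'=1$.

\paragraph{Registers and operations.}
A register is a name for a cell, and may move to another cell over time. The \emph{main registers} are the data registers $X_1,\ldots,X_k$, a control register $K$ and a sink $S$. The \emph{check registers} are $G_0,\ldots,G_{2g-1}$. They form $g$ pairs $(G_0,G_1),(G_2,G_3),\ldots$\,. The two remaining cells are the \emph{spare} and the \emph{relay}.

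We use two \emph{operations} on a register $Y$. The price $\pi$ of $Y$ before an operation is the \emph{level} of that operation. As a preparation for either operation, the spare and the relay are each reset to price $\pi$ if their price exceeds $\pi$.
\begin{itemize}
\item $\op{Double}(Y)$. Reset the spare to price $\pi/2$, and link $Y$ to the spare with $(a,a')=(1,2)$. The two cells then exchange names.
\item $\op{Divide}(Y)$. Reset the relay to price $\pi/2$, and link $Y$ to the relay with $(a,a')=(1,2)$. Then reset $Y$ to price $\pi/\rho$, and link the relay to $Y$ with $(a,a')=(b,(b+1)/2)$.
\end{itemize}
After an operation, no link touches the spare or the relay before that cell is reset again. So in an accepting run both are empty after each operation. Consequently, $\op{Double}$ requires the content $y$ of $Y$ to lie in the interval of its link, and replaces $y$ by $2y$. Similarly, $\op{Divide}$ requires $b$ to divide $y$, and replaces $y$ by $\rho y$.

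\paragraph{Rounds and phases.}
The program runs in \emph{rounds} $t=0,1,2,\ldots$\,. In round $t$, some plain links are executed while all main registers have price $2^{-t}$, and then each main register is doubled. Each block of $R$ consecutive rounds is a \emph{phase}.

At the start of a phase, all registers have the same price $\lambda$. During the phase, $G_e$ is doubled $e$ times, then divided $L$ times, and then doubled $2g-1-e$ times. All check registers thus reach the price $\gamma=\lambda\,2^{-(2g-1)}\rho^{-L}$, and
\begin{equation}
\label{eq:gamma}
\lambda\,2^{-R}<\gamma\le\lambda\,2^{-(R-1)}.
\end{equation}
The divisions of the phase have the levels $\lambda\,2^{-e}\rho^{-j}$ for $0\le e<2g$ and $0\le j<L$. These are pairwise distinct, since $b$ is odd and so no positive power of $\rho$ is a power of $2$. We execute all operations of the phase, on main and check registers together, in order of non-increasing level. Among operations of equal level, the division goes first if there is one. The plain links of round $t$ are placed just before the first operation of level $2^{-t}$. The phase ends with a plain link from $G$ to $G'$ for each pair $(G,G')$, followed by a reset of every check register to price $\lambda\,2^{-R}$.

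We split the data registers into $c$ groups of size at most $g$, and let the phases \emph{serve} these groups cyclically. Each served register $X_i$ is given its own pair $(G,G')$. The first round of the phase begins with a plain link from $X_i$ to $G$ and a plain link from $G'$ to $S$, for each served $X_i$.

Every round has one further plain link, which depends on its type.
\begin{itemize}
\item In a \emph{choice round}, this link goes from $K$ to $S$.
\item In a \emph{payment round}, it has the interval $[0,1]$ and goes from $K$ to a specified \emph{recipient}, which is a data register or $S$.
\end{itemize}
The doubling of $K$ has the interval $[0,1]$, except where stated below.

\paragraph{Translating the instructions.}
An instruction $\op{May}(v)$ becomes one choice round followed by $w=\lceil\log_2M\rceil$ payment rounds for each $i\in[k]$. If the rounds for $i$ are $t,\ldots,t+w-1$, choose bits $\alpha_0,\ldots,\alpha_{w-1}$ with
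\begin{equation}
\label{eq:digits}
\sum_{s=0}^{w-1}\alpha_s\,2^{-(t+s)}\equiv v_i\pmod M .
\end{equation}
The binary digits of $2^{t+w-1}v_i\bmod M$, most significant first, are such bits. The recipient in round $t+s$ is $X_i$ if $\alpha_s=1$, and $S$ otherwise. An instruction $\op{Add}(v)$ is translated in the same way, except that the doubling of $K$ in its choice round has the interval $[1,1]$.

An instruction $\op{Test}(i)$ becomes a sequence of payment rounds with recipient $S$, up to and including the next round that starts a phase serving $X_i$. In this last round, the doubling of $X_i$ has the interval $[0,0]$.

After the last instruction, we complete the current phase by payment rounds with recipient $S$. The program ends with a plain link from every other main register to $S$.

\begin{proof}[Proof of Lemma~\ref{lem:counters}]
We have $R\le 2g+L$, and each instruction takes at most $\max\{kw+1,cR\}$ rounds. So the construction takes polynomial time.

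\emph{Validity.} By the chosen order and \eqref{eq:gamma}, levels never increase along the program, and each division has a strictly lower level than all earlier operations. Moreover, when an operation of level $\pi$ starts, no register has a price above $\pi$. Indeed, the price of a register is the level of its next operation in the phase, or is at most $\gamma$ if it has none left.

We claim that all prices lie in $[\pi/2,\pi]$ from the moment an operation of level $\pi$ has been prepared until the next one has been prepared. The first operation has level $1$ and starts with all prices equal to $1$. An operation of level $\pi$ assigns only the prices $\pi/2$ and $\pi/\rho$. Every other reset assigns the current price of some register. So the prices stay in the interval. Once the next operation, of level $\pi'\le\pi$, has been prepared, all prices lie in $[\pi/2,\pi']\subseteq[\pi'/2,\pi']$. This proves the claim. It also shows that a division of level $\pi'$ starts with all prices \emph{strictly} above $\pi'/2$.

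The claim gives (P2), as $b>2$. For (P1), the price of the spare is always $1$ or the level of the current or an earlier operation, so a doubling lowers it. A division lowers the price of the relay by the strict inequality just noted, and that of $Y$ since $\rho>1$. The resets at the end of a phase are strict by \eqref{eq:gamma}, and the preparing resets are strict by definition. For (P3), the equation $a\lambda_i=a'\lambda_{i'}$ holds at every link by construction. If $a=1$, the required inequality follows from (P2). The only other link is the second link of a division of level $\pi$. There $a\lambda_i=b\pi/2$, while all cells outside the link have prices above $\pi/2$.

\emph{From the priced program to the counter program.} Consider an accepting run. Suppose a phase moves the amount $z$ from $X_i$ to a check register $G_e$. This register was empty, so after its $L$ divisions it holds the integer $2^ez(b+1)^L/b^L$. As $b$ is coprime to both $2$ and $b+1$, we get $M\mid z$. So serving $X_i$ does not change its content modulo $M$.

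At the start of every round, $K$ holds $2\beta$ for some $\beta\in\{0,1\}$. In a payment round this content leaves through two links, each with flow $0$ or $1$. Both flows must equal $\beta$. Hence the recipient gains exactly $\beta$, and $K$ again holds $2\beta$ afterwards. The bit $\beta$ can therefore change only in choice rounds, and the choice round of an $\op{Add}$ instruction sets it to $1$.

At the start of round $t$, let $x_i\in\mathbb Z_M$ be $2^{-t}$ times the content of $X_i$. Round $t$ adds $\beta2^{-t}$ to $x_i$ if its recipient is $X_i$, and otherwise leaves $x_i$ unchanged. By \eqref{eq:digits}, the rounds of $\op{May}(v)$ or $\op{Add}(v)$ add $\beta v$ to $x$. The rounds of $\op{Test}(i)$ leave $x$ unchanged and force $x_i=0$. Thus the bits $\beta$ define an accepting run of the counter program.

\emph{From the counter program to the priced program.} Given an accepting run of the counter program, choose the bits $\beta$ accordingly. A choice round changes $\beta$ to $\beta'$ by sending $2\beta-\beta'$ from $K$ to $S$. When $X_i$ is served and holds $y$, use the flow $z=M\lfloor y/M\rfloor$ on both links. Its pair then holds $z$ and $-z$. All divisions are exact, and both contents are multiplied by $2^{2g-1}\rho^L$ during the phase. So the link at the end of the phase can empty both registers. Unused pairs stay empty throughout.

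After being served, $X_i$ holds a number in $[0,M)$. In the last round of $\op{Test}(i)$ this number is divisible by $M$, and hence is $0$, as required. The contents of the main registers sum to zero after every round, so the final links can empty all of them.

It remains to bound the flows. The content $y$ of a data register is nonnegative, and $y+2$ at most doubles in a round. At most $cR$ rounds pass without the register being served. So $y\le U$ for $U=(M+2)2^{cR}$. The control register holds at most $2$. The sink holds at most $(k+1)U$ in absolute value, and a check register at most $2^RU$. Each flow is bounded in absolute value by one of these quantities, and hence by $H$.
\end{proof}

\section{Makespan minimization with release dates}
\label{sec:main}

To apply the two lemmas, we need a hard problem that counter programs can express. We pack the variables of a formula into the binary digits of the counters.

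\begin{lemma}
\label{lem:sat}
Let $\varphi$ be a CNF formula with a path decomposition whose bags have size at most $N\le k_0w$, where $k_0,w\in[N]$, and let $M>\max\{2^w,N\}$. One can construct in polynomial time a counter program with $k_0+2$ counters modulo $M$ and $O(w|\varphi|)$ instructions that has an accepting run if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
We may assume that no clause is empty or contains a variable twice. Scanning the bags in order, give each variable a slot $(i,s)$ with $i\in[k_0]$ and $0\le s<w$, so that variables in a common bag have different slots. The value of the variable is stored as bit $s$ of $x_i\in[0,2^w)$. The two other counters, $x_0$ and $x_*$, are zero between the steps below. We write $\mathbf e_i$ for the unit vector of counter $i$.

Let $\op{Move}(i,i')$ consist of the instructions $\op{May}(2^s(\mathbf e_{i'}-\mathbf e_i))$ for $0\le s<w$, followed by $\op{Test}(i)$. Since $M>2^w$, the test is passed exactly when the chosen values of $s$ are the positions of the ones in $x_i$.

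We process the bags in order. When a variable with slot $(i,s)$ first appears, we run $\op{Move}(i,0)$ with the vector for position $s$ replaced by $-2^s\mathbf e_i$. We then run $\op{May}(2^s\mathbf e_0)$ and $\op{Move}(0,i)$. This writes an arbitrary bit into the slot and changes nothing else.

Each clause is checked at one bag that contains its variables, after the new variables of that bag have been written. Suppose the clause has $u\le N$ literals, of which $u^-$ are negative. For each literal, with slot $(i,s)$, we run $\op{Move}(i,0)$ and then $\op{Move}(0,i)$. In the first of these moves, we add $\mathbf e_*$ to the vector for position $s$ if the literal is positive, and $-\mathbf e_*$ if it is negative. After $\op{Add}((u^--1)\mathbf e_*)$, the counter $x_*$ holds the number of true literals minus one. We finish with $u-1$ copies of $\op{May}(-\mathbf e_*)$ and with $\op{Test}(*)$. If some literal is true, this test can be passed. Otherwise $x_*$ ends in $\{-u,\ldots,-1\}$, which contains no multiple of $M$.
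\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xnlp}]
For membership in XNLP, go through the jobs in order of deadlines, guess a machine for each, and check its deadline. Only the $m$ loads and a constant number of indices need to be stored.

For hardness we reduce from \textsc{Chained Multicolored Clique}, which is XNLP-complete parameterized by $\kappa$~\cite{BGNS21}. Its input is a graph on $\nu\ge2$ vertices, partitioned into nonempty classes $V_{s,j}$ for $s\in[r]$ and $j\in[\kappa]$. One must pick a vertex from each class so that the vertices picked from distinct classes $V_{s,j}$ and $V_{s',j'}$ are adjacent whenever $|s-s'|\le1$.

For each class, use $w=\lceil\log_2\nu\rceil$ variables to name the picked vertex. One clause excludes each name that is not in the class, and one clause excludes each forbidden pair of picks. The variables of two consecutive values of $s$ form a bag (for $r=1$ there is a single bag), so we can take $N=2\kappa w$. Apply Lemma~\ref{lem:sat} with $k_0=2\kappa$ and with $M=O(\kappa\nu)$ the least admissible power of $3$. Then apply Lemma~\ref{lem:counters} with $b=3$ and $g=k=2\kappa+2$, so that $c=1$, and finally Lemma~\ref{lem:priced}. We obtain an equivalent instance with processing times in $\{1,2,3\}$ and
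\[
m=6\kappa+10,\qquad n=2^{O(\kappa)}\nu^{O(1)}.
\]
The case $r=1$ is \textsc{Multicolored Clique}, which gives the second claim of the theorem.

The reduction can be carried out in $f(\kappa)+O(\log\nu)$ space, as XNLP-hardness requires. The slot of a variable can be read off from the parity of $s$, the index $j$ and its bit position. Prices are needed only to order the operations within a phase, and relative to the start of the phase they have $O(\kappa+\log\nu)$ bits. The cell and the progress of all registers take $O(\kappa\log(\kappa+\log\nu))$ bits in total. Digits, budgets and deadlines have $O(\kappa+\log\nu)$ bits each, and can be recomputed when needed.
\end{proof}

For the second theorem we use a single pair of check registers. A large $b$ keeps the phases short enough for this pair to serve all counters.

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Let $k_0=m-8\ge2$, and choose an odd integer $b$ with
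\[
2k_0(k_0+3)/\varepsilon\;\le\; b\;\le\;2m^2/\varepsilon .
\]
For (a), we may assume $N\ge k_0$. Let $w=\lceil N/k_0\rceil$, and let $M$ be the least power of $b$ above $\max\{2^w,N\}$. Apply Lemma~\ref{lem:sat}, then Lemma~\ref{lem:counters} with $g=1$ and $c=k=k_0+2$, and then Lemma~\ref{lem:priced}. The resulting instance has $k+6=m$ machines and $p_{\max}\le b$. Up to polynomial factors, its number of jobs is at most
\[
M^{1+(k_0+3)/b}\;\le\;M^{1+\varepsilon/(2k_0)},
\]
and $M$ is at most $2^{N/k_0}$. Since $k_0-\varepsilon\ge1$, we can construct and solve the instance in $n^{k_0-\varepsilon}$ time, again up to polynomial factors. This proves (a), because
\[
\Bigl(1+\frac{\varepsilon}{2k_0}\Bigr)\Bigl(1-\frac{\varepsilon}{k_0}\Bigr)\;\le\;1-\frac{\varepsilon}{2k_0}\;\le\;1-\delta .
\]

For (b), take $\nu$ positive integers, each at most $t$. Use one selection variable per number, and $\lceil\log_2(\nu t+1)\rceil$ variables for each partial sum. Clauses of constant size describe each addition with carries, one bit position at a time, and unit clauses fix the first sum to $0$ and the last to $t$. A bag needs only the low bits of the new sum, the high bits of the old sum, and $O(1)$ further variables. So (a) applies with bags of size $\log_2(\nu t)+O(1)$.

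For (c), take a formula of size $s$ with gates of fan-in at most two. Introduce a variable and defining clauses for each gate, and require the output to be true. If the larger subformula of each gate is evaluated first, only $O(\log s)$ gate values are needed at any time. Putting the $N$ input variables in every bag, we can apply (a) with bags of size $N+O(\log s)$.
\end{proof}

\section{High multiplicity and other objectives}
\label{sec:variants}

With multiplicities in binary, the modulus may be exponentially large, and one counter is enough.

\begin{proof}[Proof of Theorem~\ref{thm:hm}]
A certificate states how many jobs of each kind go to each machine. The constraints of $\text{ILP}_0$ can be checked from these numbers, so the problem is in NP.

Given a Subset Sum instance with positive integers $a_1,\ldots,a_\nu$ and target $t$, let $M$ be the least power of $3$ above $t+\sum_ja_j$. The one-counter program
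\[
\op{May}(a_1),\ \ldots,\ \op{May}(a_\nu),\ \op{Add}(-t),\ \op{Test}(1)
\]
has an accepting run exactly when some subset sums to $t$. Lemma~\ref{lem:counters} with $b=3$ and $k=g=1$ converts it into a priced program of polynomial length on seven cells. Lemma~\ref{lem:priced} then gives polynomially many batches of jobs. Their multiplicities and release dates are obtained by adding and subtracting small multiples of interval endpoints, and so can be computed in binary in polynomial time.
\end{proof}

\begin{corollary}
The hardness claims of Theorems~\ref{thm:xnlp}--\ref{thm:hm} also hold for \threefield{Rm}{}{L_{\max}}, \threefield{Rm}{}{\sum U_j}, \threefield{Rm}{}{\sum T_j} and \threefield{Rm}{r_j}{F_{\max}}.
\end{corollary}

\begin{proof}
For the first three problems, use the deadlines $d_j$ from Lemma~\ref{lem:priced} as due dates. The optimum is at most $0$ if and only if all deadlines can be met.

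For maximum flow time, release job $j$ at time $d_j$, add $C$ new fillers for each machine with release date $0$, and ask for flow time at most $C$. This multiplies the number of jobs by at most $m+1$. If the deadlines can be met, run the new fillers during $[0,C]$, and then the original schedule delayed by $C$. Conversely, a schedule with flow time at most $C$ meets the deadline $C$ for the new fillers, and $d_j+C$ for each other job $j$. In the proof of Lemma~\ref{lem:priced}, this adds a first step that advances the clock by $C$ and creates the new fillers. This step does not increase $\Phi$, and if it is tight then it leaves all slacks zero. The rest of that proof is unchanged.
\end{proof}

\section{Discussion}

We showed that short jobs do not make \Rr{} fixed-parameter tractable in $m$ unless $\mathrm{FPT}=\mathrm{W}[1]$. Under the assumptions discussed after Theorem~\ref{thm:exponent}, they can save at most an additive constant in the exponent of the classical dynamic program. It would be interesting to find this constant, and to settle the case $p_{\max}=2$. Our construction uses the two coprime numbers $2$ and $3$, and does not seem to extend to that case.

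Hermelin and Shabtay~\cite{HS26} ask whether the sparsity of scheduling ILPs can be exploited. The equations \eqref{eq:balance} form an ILP with only two nonzero coefficients per column, each of absolute value at most $3$ when $b=3$. The columns can be ordered so that at most $m$ rows are in use at any point. Our results show that this much sparsity does not give tractability when the total number of rows is large. They do not settle the question for ILPs with few rows in total.

\end{document}
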